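\documentclass[12pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\corr}{corr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\kl}{kl}

\begin{document}

\title{\textbf{Model Averaging for Generalized Linear Models with Missing Covariates Can Require Exponentially Many Candidates}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how far model averaging with covariates missing completely at random can be improved by changing the candidate models and the weights. The response is normal, logistic or Poisson, and each of $K$ Gaussian covariates is observed independently with probability $p$. Every fit is replaced by its population limit, missing entries are filled with zeros, and an oracle chooses the weights separately for each missing pattern. For each $\epsilon>0$ we construct designs, with condition number bounded in $K$, in which the all-subset oracle explains a share $1-\epsilon$ of the null Kullback--Leibler loss, while nonnegative weights on any $e^{c(\epsilon)K}$ submodels explain at most $\epsilon$. The same bound holds for all the submodels that are jointly observed in a sample of size $e^{c(\epsilon)K}$. For nonnegative weights to match the all-subset oracle in the worst case, the critical number of candidates is $e^{KH(p)}$, where $H$ is the binary entropy, and the critical sample size is $p^{-pK}$. Both exponents are sharp, and both are attained without averaging. For signed weights of total size $W\in[3,\sqrt K]$, we determine the logarithm of the worst-case number of candidates, $K/W^2$, up to a factor of order $\log W$.

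\medskip\noindent
Key Words: Missing completely at random, generalized linear models, model averaging, lower bounds.
\end{abstract}

\section{Introduction}

The aim of this paper is to find the limits of averaging submodels when covariates are missing. Zheng and Liu (2017), extending Zhang (2013) from linear models to generalized linear models (GLMs), combine the complete-case (CC) fit with one fit for each group of covariates. They fill the missing entries with zeros and choose weights on the simplex. Their weights are asymptotically optimal, in that the Kullback--Leibler (KL) loss is equivalent to the smallest loss attainable by averaging those candidates. This leaves open how small that loss is, and whether other candidates would make it smaller.

Later work enlarges the method. Fang et al.\ (2019) and Yuan, Wu and Fang (2022) take one candidate for each pattern in the sample, and adapt the candidates and weights to the pattern of the new subject. Their optimality theorems also compare with the best average of their own candidates, and the latter paper leaves a diverging dimension open. With complete data, Breiman (1996) and Ando and Li (2014, 2017) keep the weights nonnegative but drop the requirement that they sum to one. Also with complete data, Cui and Yang (2026) show that a small collection of submodels approximates the all-subset averaging oracle under orthogonal designs.

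With missing covariates, the all-subset oracle uses the submodel that matches the subject's pattern. Such pattern submodels are studied by Mercaldo and Blume (2020), Le Morvan et al.\ (2020) and Ayme et al.\ (2022). There are $2^K$ of them. Saar-Tsechansky and Provost (2007) propose storing and combining a few, and Stempfle, Panahi and Johansson (2023) propose sharing their coefficients. Ayme et al.\ (2023) relate the best single zero-filled linear predictor to ridge regression. We are not aware of an earlier lower bound on the number of submodels that an average must contain.

We prove such bounds for normal, logistic and Poisson regression with Gaussian covariates and independent missingness. They concern the population limits of the fits and worst-case designs. They hold even if the candidates are chosen with knowledge of the distribution and the weights are chosen optimally for each pattern.
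\begin{itemize}
\item Nonnegative averages of exponentially many submodels can explain almost nothing when the pattern submodels explain almost everything (Theorem 1).
\item With nonnegative weights, the worst-case gap to the all-subset oracle vanishes above, and persists below, $e^{KH(p)}$ candidates. For submodels that are jointly observed in the sample, the threshold is $p^{-pK}$ observations (Theorem 2). These are the costs of storing, and of observing, a model for each typical pattern. So in the worst case averaging saves nothing on the exponential scale.
\item Signed weights escape these bounds only by being large (Theorem 3).
\end{itemize}
The main device is a reduction. We add covariates that are independent of the response and serve only to cancel noise, the suppressor variables of Horst (1941). Nonnegative weights of any size then act like simplex weights in an auxiliary linear regression, whatever the response family. The counting in Theorem 2 follows the covering arguments of rate--distortion theory (Cover and Thomas, 2006). The attainability part of Theorem 3 is an application of Barvinok's (2014) tensor argument.

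Section 2 sets out the model and Section 3 the oracle weights. Section 4 states the results, Section 5 gives numerical values, and Section 6 concludes. The proofs are in the appendix.

\section{Model framework and model averaging process}

Given $x\in\mathbb R^K$, the response has density $\exp\{y\theta_0-b(\theta_0)+c(y)\}$ with $\theta_0=x^T\beta$. Let $M\subseteq[K]=\{1,\dots,K\}$ be the set of observed covariates. The following conditions hold throughout.
\begin{description}
\item[Condition (C.1)] $b(\theta)$ is $\theta^2/2$, $\log(1+e^\theta)$ or $e^\theta$.
\item[Condition (C.2)] $x\sim N(0,\Sigma)$ with $\Sigma$ nonsingular, and $\Var\theta_0=\tau^2$ for a fixed $\tau>0$.
\item[Condition (C.3)] $M$ is independent of $(x,y)$ and contains each index independently with a fixed probability $p\in(0,1)$. We write $q=1-p$.
\end{description}
We call $(\Sigma,\beta)$ a \emph{design}. The letter $C$ denotes constants that depend only on $b$, $\tau$ and $p$. The KL loss of a coefficient vector $\gamma$, and the share of the null loss that it explains, are
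\[
KL(\gamma)=2E\{b(x^T\gamma)-b(\theta_0)-b'(\theta_0)(x^T\gamma-\theta_0)\},\qquad
D(\gamma)=1-\frac{KL(\gamma)}{KL(0)} .
\]
The function $D$ is concave, with $D(0)=0$ and $D\le1$.

For $A\subseteq[K]$, let $\beta_A$ minimize $KL$ among vectors supported on $A$. It is the limit of the maximum likelihood estimator of submodel $A$, fitted on the cases in which $A$ is observed (White, 1982). A \emph{list} is a collection $\mathcal A=\{A_1,\dots,A_S\}$ of submodels, and its average with weights $w$ is $\beta(w)=\sum_sw_s\beta_{A_s}$. Let $\Pi_m$ set to zero the coordinates outside $m$. The zero-filled prediction for a subject with pattern $m$ is $x^T\Pi_m\beta(w)$. Under (C.3) and in large samples, the list of Zheng and Liu consists of $[K]$ and the $K$ singletons.

\paragraph{Example.} Let $\zeta,\xi,\eta_1,\dots,\eta_{K-1}$ be independent standard normal variables. Take the covariates
\[
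u=\zeta+a\xi,\qquad v_j=\xi+\delta\eta_j\quad(1\le j\le K-1),
\]
with $\theta_0$ proportional to $E(\zeta\mid x)$. Let $\delta\to0$ and then $a\to\infty$. The pair $(u,v_j)$ recovers $\zeta$, but the fit on $v_j$ alone is zero. The CC fit spreads the correction $-a\xi$ over all the $v_j$, so one missing $v_j$ leaves noise of size $a/(K-1)$. Nonnegative averages of the Zheng--Liu list therefore explain the share $p^K$, the probability of a complete case. The pattern submodels explain $p(1-q^{K-1})$. Adding the pairs $\{u,v_j\}$ to the list repairs this example. Theorem 1 gives designs that no short list repairs.

\section{Weight Choice}

We consider three weight sets:
\[
\mathscr H=\Big\{w\ge0:\sum_sw_s=1\Big\},\qquad
\mathscr N=[0,\infty)^S,\qquad
\mathscr B_W=\Big\{w:\sum_s|w_s|\le W\Big\}.
\]
To cover every weight choice criterion at once, we let an oracle choose the weights after seeing the pattern:
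\begin{equation}
V(\mathcal A,\mathscr W)=E\sup_{w\in\mathscr W}D\{\Pi_M\beta(w)\},\qquad V^*=E\,D(\beta_M).
\end{equation}
Since $\Pi_m\beta(w)$ is supported on $m$, we have $V(\mathcal A,\mathscr W)\le V^*$. Equality holds for the list of all subsets with $\mathscr W=\mathscr H$. Thus $V^*$ is the value of the all-subset oracle.

For fixed $K$, the loss of Zheng and Liu divided by $n$ converges to $KL(0)[1-E\,D\{\Pi_M\beta(w)\}]$. Their oracle uses one weight vector for all patterns, so it is no better than the oracle in (1).

We also consider a list with no limit on its size. Given independent training patterns $M_1,\dots,M_n$, also independent of $M$, let
\[
\mathcal T_n=\{A:\ A\subseteq M_i\text{ for some }i\le n\}.
\]
This list contains every submodel for which at least one case is available. In particular, it contains the candidates of Fang et al.\ (2019) and Yuan, Wu and Fang (2022) for every new pattern.

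The loss has a simple form. Let $Z\sim N(0,1)$, and put $\psi(\omega)=Eb(\omega Z)-b(0)$, $h=\psi'(\tau)$, $L_0=KL(0)$ and
\[
G(\rho)=\frac2{L_0}\max_{\omega\ge0}\{h\rho\omega-\psi(\omega)\},\qquad -1\le\rho\le1 .
\]
For the normal model, $G(\rho)=\rho^2$ when $\rho\ge0$. The proportionality in the next lemma is classical (Li and Duan, 1989).

\begin{lemma}
If $x^T\gamma$ has standard deviation $\omega$ and correlation $\rho$ with $\theta_0$, then
\begin{equation}
D(\gamma)=\frac2{L_0}\{h\rho\omega-\psi(\omega)\}\le G(\rho).
\end{equation}
The function $G$ is convex and vanishes on $[-1,0]$. On $[0,1]$ it is strictly increasing, with $1-C(1-\rho)\le G(\rho)\le\rho$. Moreover,
\[
x^T\beta_A=c_AE(\theta_0\mid x_A)\ \text{ with }0<c_A\le C,\qquad D(\beta_A)=G(\rho_A),
\]
where $\rho_A\ge0$ and $\rho_A^2=\Var\{E(\theta_0\mid x_A)\}/\tau^2$.
\end{lemma}

\section{Limits of Asymptotic Optimality}

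The proofs of all statements are in the appendix. The first result shows that nonnegative averaging can fail completely.

\begin{theorem}
Assume (C.1)--(C.3) and let $\epsilon\in(0,1)$. There are positive constants $c$, $\kappa$ and $K_0$, depending only on $\epsilon,b,\tau,p$, with the following property. For every $K\ge K_0$ there is a design, with the eigenvalues of $\Sigma$ in $[1/\kappa,\kappa]$, such that $V^*\ge1-\epsilon$ and
\begin{enumerate}
\item[(a)] $V(\mathcal A,\mathscr N)\le\epsilon$ for every list with $S\le e^{cK}$;
\item[(b)] $E\,V(\mathcal T_n,\mathscr N)\le\epsilon$ for every $n\le e^{cK}$.
\end{enumerate}
\end{theorem}

The ratio of the oracle KL loss to the all-subset KL loss is therefore at least $(1-\epsilon)/\epsilon$. The next proposition relates this to estimation.

\begin{proposition}
Assume (C.1)--(C.3), and let the eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$.
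\begin{enumerate}
\item[(a)] For all vectors $\hat\beta_1,\dots,\hat\beta_S$, all $w$ and all $m$,
\[
D\Big(\Pi_m\sum_sw_s\hat\beta_s\Big)\le\max[0,D\{\Pi_m\beta(w)\}]+C\sqrt\kappa\,\|w\|_1\max_s\|\hat\beta_s-\beta_{A_s}\| .
\]
\item[(b)] If $\kappa$ and $\tau$ are fixed and known and $n/K^2\to\infty$, there are estimators $\hat\gamma_m$ supported on $m$ with $E\,D(\hat\gamma_M)\ge V^*-o(1)$, uniformly over such designs.
\end{enumerate}
\end{proposition}

By (a), our bounds on $V$ carry over to estimated candidates whenever the total weight times the largest estimation error vanishes. This includes weights in $[0,1]^S$ with $K$ fixed and $n\to\infty$, where the list may also be chosen from the data. We make no claim about unrestricted weights on noisy fits. By (b), the designs of Theorem 1 can be learned from polynomially many cases. The exponential cost belongs to the averaging.

We next find the exact exponents. Let $H$ be the binary entropy and $\kl$ the binary KL divergence, both with natural logarithms. Fix $\kappa>1$. For $0\le t_1\le p$ and $0\le t_2\le q$, put
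\[
f(t_1,t_2)=\frac{\kappa t_1}{1+(\kappa-1)(t_1+t_2)},\qquad
I(t_1,t_2)=H(t_1+t_2)-pH\Big(\frac{t_1}p\Big)-qH\Big(\frac{t_2}q\Big).
\]
Define $z^*=f(p,0)$ and
\begin{align*}
z_1(r)&=\max\{f(t_1,t_2):I(t_1,t_2)\le r\},&
Q(z)&=\kappa-2\kappa z+(\kappa-1+1/p)z^2,\\
z_2(r)&=\max\{f(t,0):p\kl(t/p\,\|\,p)\le r\},&
\Phi(z)&=p\,G\big(\{1+Q(z)\}^{-1/2}\big).
\end{align*}
The function $\Phi$ is strictly increasing on $[0,z^*]$, because $z^*$ minimizes $Q$.

\begin{theorem}
Assume (C.1)--(C.3) and let $K\to\infty$. For each $\kappa>1$ there is a sequence of designs, with eigenvalues bounded away from $0$ and $\infty$, such that $V^*\to\Phi(z^*)$ and the following hold.
\begin{enumerate}
\item[(a)] If $K^{-1}\log S\to r\ge0$, then $\max_{|\mathcal A|\le S}V(\mathcal A,\mathscr N)\to\Phi\{z_1(r)\}$. The limit is smaller than $\Phi(z^*)$ exactly when $r<H(p)$.
\item[(b)] If $K^{-1}\log n\to r>0$, then $E\,V(\mathcal T_n,\mathscr N)\to\Phi\{z_2(r)\}$. The limit is smaller than $\Phi(z^*)$ exactly when $r<p\log(1/p)$.
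\end{enumerate}
Conversely, if $r>H(p)$ in (a), or $r>p\log(1/p)$ in (b), then the gap to $V^*$ tends to zero uniformly over all designs. This is achieved by using at most one candidate for each pattern.
\end{theorem}

The same calculation shows how much a subexponential list can improve on the CC model in the worst case.

\begin{corollary}
Assume (C.2) and (C.3) with a normal response, and let $\kappa>1$ and $\log S=o(K)$. Let $\Delta_K$ be the supremum, over designs with condition number at most $\kappa$, of
\[
\min_{|\mathcal A|\le S}\frac{1-V(\mathcal A,\mathscr H)}{1-V^*}.
\]
Then
\[
1+pq\,\frac{(\kappa-1)^2}{\kappa}-o(1)\le\Delta_K\le1+\frac{(\kappa-1)^2}{4\kappa},
\]
and the upper bound holds for every list that contains $[K]$.
\end{corollary}

At $p=1/2$ the two bounds agree. By this criterion, no subexponential list asymptotically improves on that of Zheng and Liu, or on the CC model alone.

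Finally, we allow signed weights.

\begin{theorem}
Assume (C.1)--(C.3) and let $K\ge2$.
\begin{enumerate}
\item[(a)] For each $\Lambda\ge1/q$ there is a design, with eigenvalues in $[1,2\Lambda^2]$ and $V^*\ge G(p^2)$, such that for every list and every $W>0$,
\[
V(\mathcal A,\mathscr B_W)\le\frac1{q\Lambda}+CW\sqrt{\frac{\log(2S)}K}.
\]
\item[(b)] For every design and every integer $1\le j\le K$, there is a list with $S\le(6K/j)^{2j}$ such that for every $W>0$,
\[
V(\mathcal A,\mathscr B_W)\ge\min\Big\{1,\ W\sqrt{\frac j{6K}}\Big\}V^*.
\]
\end{enumerate}
\end{theorem}

Take $\Lambda=4/\{qG(p^2)\}$ in (a). To explain even half of $V^*$, a list then needs $\log(2S)\ge K/(CW^2)$. For $3\le W\le\sqrt K$, take $j=\lceil6K/W^2\rceil$ in (b). A list with $\log S\le28(K/W^2)\log W$ then attains $V^*$ exactly. In particular, polynomially many candidates need total weight of order at least $\sqrt{K/\log K}$ in the worst case, and $\sqrt{6K}$ always suffices.

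\section{Numerical illustration}

Table 1 evaluates the limits in Theorem 2 for the normal model with $p=1/2$ and $\kappa=9$. Here $Q(z)=9-18z+10z^2$ and $\Phi(z)=1/[2\{1+Q(z)\}]$. The entries come from these formulas, not from simulation. The best subexponential list explains little more than half of what the all-subset oracle explains.

\begin{table}[ht]
\centering
\caption{Limiting explained share with nonnegative weights}
\medskip
\begin{tabular}{l|ccc}
\hline\hline
Candidates & $z$ & $Q(z)$ & $\Phi(z)$\\\hline
Best list with $\log S=o(K)$ & 0.50 & 2.500 & 0.143\\
$\mathcal T_n$ with $n=e^{rK}$, as $r\downarrow0$ & 0.75 & 1.125 & 0.235\\
All subsets & 0.90 & 0.900 & 0.263\\\hline
\end{tabular}
\end{table}

\section{Concluding Remarks}

Asymptotic optimality within a list of submodels is compatible with explaining almost none of the available signal. In our designs, better nonnegative weights do not help, and more candidates help only when there are exponentially many. Large signed weights, or direct estimation of the covariance structure, avoid the obstruction.

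Two questions remain. Theorem 3 leaves a factor $\log W$ between its two bounds on $\log S$. Also, we do not know whether the complete failure in Theorem 1 persists up to the thresholds of Theorem 2, where we prove only a positive gap.

\section{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

\subsection*{Proof of Lemma 1}

Put $\theta=x^T\gamma$. Joint normality gives $E(\theta\mid\theta_0)=\rho\omega\theta_0/\tau$. Hence $E\{b'(\theta_0)\theta\}=\rho\omega E\{Zb'(\tau Z)\}=h\rho\omega$. Since $KL(\gamma)-KL(0)=2E\{b(\theta)-b(0)-b'(\theta_0)\theta\}$, we obtain (2).

We have $\psi(0)=\psi'(0)=0$, and $\psi''(\omega)=E\{Z^2b''(\omega Z)\}$ is positive and continuous. For $\rho\le0$, the maximizer in the definition of $G$ is $0$. For $\rho\in(0,1]$, it is the solution $\omega(\rho)\in(0,\tau]$ of $\psi'(\omega)=h\rho$, and $\omega(\rho)\le h\rho/\min_{[0,\tau]}\psi''$. As a maximum of affine functions, $G$ is convex. Also $G(1)=D(\beta)=1$ and $0<G'(\rho)=2h\omega(\rho)/L_0\le C$ on $(0,1]$. This gives the stated properties of $G$.

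If $\rho_A>0$, the linear functions of $x_A$ most correlated with $\theta_0$ are the positive multiples of $E(\theta_0\mid x_A)$. The best multiple is $c_A=\omega(\rho_A)/(\tau\rho_A)\le C$. If $\rho_A=0$, then $\beta_A=0$ and we take $c_A=1$. \qed

\subsection*{A reduction to the simplex}

Let $(v,N)$ be centred and jointly Gaussian, where $v\in\mathbb R^d$ has nonsingular covariance. For $B\subseteq[d]$, define $\alpha_B$, supported on $B$, by $v^T\alpha_B=E(N\mid v_B)$. For $m\subseteq[d]$ and a collection $\mathcal C$ of subsets of $[d]$, put
\[
R^*(m)=\Var(N\mid v_m),\qquad
R(\mathcal C,m)=\min_{\alpha\in\conv\{\alpha_B:B\in\mathcal C\}}E(N-v^T\Pi_m\alpha)^2 .
\]
Take $k$ independent copies $(v^g,N^g)$, an independent $\zeta\sim N(0,1)$, and $a>0$. The \emph{lifted design} has covariates
\[
u^g=\zeta+aN^g\quad\text{and}\quad v^g,\qquad g=1,\dots,k,
\]
together with any number of independent standard normal covariates. Set
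\[
\theta_0=\tau E(\zeta\mid x)/\rho_0,\qquad \rho_0=[\Var\{E(\zeta\mid x)\}]^{1/2}.
\]
We require $k=1$ or $R^*([d])>0$, so that $\Sigma$ is nonsingular. For a set $A$ of covariates, let $A^g=\{j:v_j^g\in A\}$, and let $\mathcal A^g=\{A^g:A\in\mathcal A\}$. We use the conventions $1/0=\infty$ and $1/\infty=0$.

\begin{lemma}
For a pattern $m$ in the lifted design, put
\[
\Gamma=\sum_{g:u^g\in m}\frac1{a^2R(\mathcal A^g,m^g)},\qquad
\Gamma^*=\sum_{g:u^g\in m}\frac1{a^2R^*(m^g)} .
\]
Then $\Var(\zeta\mid x_m)=1/(1+\Gamma^*)$, $\rho_m=\rho_0^{-1}(1+1/\Gamma^*)^{-1/2}$, and
\begin{equation}
\sup_{w\in\mathscr N}D\{\Pi_m\beta(w)\}\le G\big(\rho_0^{-1}(1+1/\Gamma)^{-1/2}\big).
\end{equation}
Equality holds in (A.1) if $k=1$ and every member of $\mathcal A$ contains $u^1$.
\end{lemma}

\begin{proof}
Fix $A$. For $u^g\in A$, the variable $u^g-a(v^g)^T\alpha_{A^g}$ equals $\zeta$ plus a noise of variance $a^2R^*(A^g)$. These noises are independent of each other, of $\zeta$, and of all the covariates in $A$ other than the $u^g$. So $E(\zeta\mid x_A)$ is a combination of these variables with positive coefficients, and the formula for $\Var(\zeta\mid x_m)$ follows.

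Every linear function $\theta$ of $x$ satisfies $\corr(\theta,\theta_0)=\corr(\theta,\zeta)/\rho_0$. This gives $\rho_m$. Since $\Gamma\le\Gamma^*$, the argument of $G$ in (A.1) is at most $1$.

By Lemma 1, $x^T\beta_A$ is a positive multiple of $E(\zeta\mid x_A)$. Hence for $w\ge0$,
\[
x^T\beta(w)=\sum_g\lambda_g\{u^g-a(v^g)^T\bar\alpha^g\},\qquad
\lambda_g\ge0,\quad\bar\alpha^g\in\conv\{\alpha_B:B\in\mathcal A^g\}.
\]
After zero filling this becomes $\lambda\zeta+\varepsilon$, where $\lambda=\sum_{g:u^g\in m}\lambda_g$ and $\varepsilon$ is independent of $\zeta$. The copies contribute independently to $\varepsilon$, so
\[
\Var\varepsilon\ge\sum_{g:u^g\in m}\lambda_g^2a^2R(\mathcal A^g,m^g)\ge\lambda^2/\Gamma
\]
by the Cauchy--Schwarz inequality. The correlation with $\zeta$ is therefore at most $(1+1/\Gamma)^{-1/2}$, and (2) gives (A.1). In the last case of the lemma, every $\lambda_1\ge0$ and every $\bar\alpha^1$ in the convex hull can be attained, which gives equality.
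\end{proof}

\subsection*{Proof of Theorem 1}

\emph{The design.} Let $k$ be an integer to be chosen, and put
\[
\delta^2=q^k,\qquad \nu=(q+pq^2)^k,\qquad \chi=(1+pq)^{k/2},\qquad a^2=\frac1{q^k\chi}.
\]
Then $a^2q^k=1/\chi$ and $a^2\nu=\chi$. Let $l=\lfloor(K-k)/k^2\rfloor$. With independent standard normal $\xi_i$ and $\eta_{ij}$, set
\[
v_{ij}=\xi_i+\delta\eta_{ij}\quad(i\le l,\ j\le k),\qquad N=l^{-1/2}\sum_i\xi_i .
\]
Use the lifted design with $k$ copies, padded to $K$ covariates. Write $B_i$ for the part of $B$ in block $i$. Then
\begin{equation}
(\alpha_B)_{ij}=\frac{1\{ij\in B\}}{\sqrt l\,(|B_i|+\delta^2)},\qquad
R^*(m)=\frac1l\sum_i\frac{\delta^2}{|m_i|+\delta^2}.
\end{equation}
The covariance of $v$ has eigenvalues $\delta^2$ and $k+\delta^2$. The regression coefficient of $u^g$ on $v^g$ has norm at most $a$. The conditional covariance of $(u^g)_g$ given all the $v^g$ is $\mathbf 1\mathbf 1^T+\{a^2\delta^2/(k+\delta^2)\}I_k$. Thus the eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$ uniformly in $K$.

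\emph{The all-subset oracle.} By (A.2), $R^*([d])\le q^k$ and $ER^*(M^g)\le q^k+\delta^2=2q^k$. Lemma 2 gives $\rho_0^2\ge1-1/\chi$. With probability $1-q^k$ some $u^g$ is observed, independently of the sets $M^g$. Using the first such $g$,
\[
E(1-\rho_M)\le E(1-\rho_M^2)\le E\Var(\zeta\mid x_M)\le q^k+2/\chi .
\]
Hence
\begin{equation}
1-V^*\le C(q^k+2/\chi).
\end{equation}

\emph{The averaging oracle.} Work within one copy, whose pattern we call $m$. For $c_i\ge0$ let $N_c=l^{-1/2}\sum_ic_i\xi_i$. By (A.2),
\begin{equation}
\Cov(N_c,\,N-v^T\Pi_m\alpha_B)=\frac1l\sum_ic_i\Big(1-\frac{|B_i\cap m_i|}{|B_i|+\delta^2}\Big).
\end{equation}
The left side is affine in $\alpha_B$. So if (A.4) is at least $t>0$ for every $B\in\mathcal C$, the Cauchy--Schwarz inequality gives $R(\mathcal C,m)\ge t^2/\Var N_c$.

For (a), take $c_i=1$. For fixed $B$ and random $m$, the summands in (A.4) are independent, lie in $[0,1]$, and have mean at least $q$. By Hoeffding's inequality, (A.4) is below $q/2$ with probability at most $e^{-lq^2/2}$. Outside an event of probability $kSe^{-lq^2/2}$, we thus have $R(\mathcal A^g,M^g)\ge q^2/4$ for all $g$.

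For (b), take $c_i=q^{|m_i|}$. If $B$ is contained in the training pattern $m'$, then (A.4) is at least
\[
U(m,m')=\frac1l\sum_iq^{|m_i|}\,1\{m_i\cap m_i'=\emptyset\}.
\]
This bound does not depend on $B$. Both $U(m,m')$ and $\Var N_c=l^{-1}\sum_iq^{2|m_i|}$ are averages of $l$ independent variables in $[0,1]$ with mean $Eq^{2|m_i|}=\nu$. By Hoeffding's inequality, each of the events $\{U<\nu/2\}$ and $\{\Var N_c>2\nu\}$ has probability at most $e^{-l\nu^2/2}$. Outside an event of probability $k(n+1)e^{-l\nu^2/2}$, we thus have $R(\mathcal T_n^g,M^g)\ge\nu/8$ for all $g$.

In both cases every $R$ is at least $q^2\nu/8$, so $\Gamma\le8k/(q^2\chi)$. By (A.1) and $G(\rho)\le\rho$, the explained share outside the exceptional event is at most
\begin{equation}
\Big\{\frac{8k}{q^2(\chi-1)}\Big\}^{1/2}.
\end{equation}
Choose $k$ so large that $\nu\le q$ and the bounds (A.3) and (A.5) are at most $\epsilon/2$. Put $c=\nu^2/(8k^2)$. For large $K$ we have $l\ge K/(2k^2)$, so the exceptional events have probability at most $2ke^{-cK}\le\epsilon/2$. Since $D\le1$, both claims follow. \qed

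\subsection*{Proof of Proposition 1}

(a) By (2), $D(\gamma)>0$ implies $\psi(\omega)<h\omega$. This forces $\omega<\omega_0$ for a finite $\omega_0$ that depends only on $b$ and $\tau$. On the ball $\{\omega\le\omega_0\}$, formula (2) is $C$-Lipschitz in the norm $(\gamma^T\Sigma\gamma)^{1/2}$. The function $\max(0,D)$ vanishes on the boundary of this ball and outside it, so it is $C$-Lipschitz everywhere. The claim follows because $\Sigma\preceq\kappa I$ and $\Pi_m$ is a Euclidean contraction.

(b) Formula (2) reads $D(\gamma)=(2/L_0)[\gamma^TE(yx)-\psi(|\gamma^T\Sigma\gamma|^{1/2})]$. Estimate each entry of $E(yx)$ and $\Sigma$ by its zero-filled sample mean, divided by the probability that it is observed, as in Loh and Wainwright (2012). The total mean squared error is $O(K^2/n)$.

Every $\beta_m$ lies in the ball $\|\gamma\|\le\tau\sqrt\kappa$, since $\omega(\rho)\le\tau$. On this ball $D$ is bounded, and its plug-in estimate converges to it uniformly in probability. Let $\hat\gamma_m$ maximize the estimate over the vectors in the ball that are supported on $m$. Then $\max_m\{D(\beta_m)-D(\hat\gamma_m)\}$ is bounded and tends to zero in probability, uniformly over the designs. \qed

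\subsection*{Proof of Theorem 2}

\emph{The design.} Let $d=K-1$, and take
\[
v\sim N\Big(0,\ I_d+\frac{\kappa-1}d\mathbf 1\mathbf 1^T\Big),\qquad N=d^{-1/2}\sum_jv_j .
\]
Use the lifted design with $k=a=1$. Thus $u=\zeta+N$, $\theta_0=\tau\zeta$ and $\rho_0=1$. The eigenvalues of $\Sigma$ are bounded away from $0$ and $\infty$ in terms of $\kappa$.

Let $m\subseteq[d]$ be the observed part of $v$, and put $\mu=|m|/d$. Then $\mu\to p$ in probability. For a vector $\alpha$, let $z(\alpha)=d^{-1/2}\sum_{j\in m}\alpha_j$, and let $\bar\alpha$ be the mean of its entries on $m$. Expanding the quadratic form gives, for $\mu>0$,
\begin{equation}
E(N-v^T\Pi_m\alpha)^2=Q_\mu\{z(\alpha)\}+\sum_{j\in m}(\alpha_j-\bar\alpha)^2,
\end{equation}
where $Q_\mu$ is $Q$ with $\mu$ in place of $p$. Minimizing (A.6) shows that
\begin{equation}
\alpha_B=\frac{\kappa\,d^{-1/2}\mathbf 1_B}{1+(\kappa-1)|B|/d},\qquad
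z(\alpha_B)=f\Big(\frac{|B\cap m|}d,\frac{|B\setminus m|}d\Big),
\end{equation}
where $f$ is extended by the same formula. It also shows that $R^*(m)\to Q(z^*)$ in probability. The covariate $u$ is observed with probability $p$, independently of $m$. By Lemma 2 and bounded convergence, $V^*\to\Phi(z^*)$, and it remains to analyse $R$.

\emph{Lower bound on $R$ in (a).} Given $\mu$, the set $m$ is uniform among sets of its size. For a fixed $B$ of size $(t_1+t_2)d$,
\begin{equation}
P(|B\cap m|=t_1d\mid\mu)=\frac{\binom{\mu d}{t_1d}\binom{(1-\mu)d}{t_2d}}{\binom d{(t_1+t_2)d}}
=\exp\{-dI_\mu(t_1,t_2)+O(\log d)\},
\end{equation}
where $I_\mu$ is $I$ with $\mu$ in place of $p$. The error term is uniform, by the bounds $e^{dH(t)}/(d+1)\le\binom d{td}\le e^{dH(t)}$.

Fix $\eta>0$. A union bound over the list and the values of $t_1$ shows that, with probability $1-o(1)$ uniformly over lists, every candidate has $I_\mu(t_1,t_2)\le r+\eta$. By continuity and compactness,
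\[
\limsup_{\mu\to p,\ \eta\to0}\ \max\{f(t_1,t_2):t_1\le\mu,\ t_2\le1-\mu,\ I_\mu(t_1,t_2)\le r+\eta\}\le z_1(r).
\]
Since $z(\alpha)$ is linear, a bound on $z(\alpha_B)$ extends to the convex hull. The function $Q$ decreases up to $z^*\ge z_1(r)$. Hence (A.6) gives, uniformly over lists,
\begin{equation}
R(\mathcal A^1,m)\ge Q\{z_1(r)\}-o_p(1).
\end{equation}

\emph{Attainment in (a).} The quantity $I$ is the mutual information of a binary channel with input law Bernoulli$(p)$ and parameters $t_1/p$ and $t_2/q$. It is therefore convex in $(t_1,t_2)$, and it vanishes exactly when $t_1/p=t_2/q$. Consequently $z_1(0)=p$. For $r=0$, the single candidate $[K]$ has $z=\mu$ and constant coefficients, so it attains (A.9).

For $r>0$, convexity provides an interior point $(t_1,t_2)$ with $I(t_1,t_2)<r$ and $f(t_1,t_2)$ as close as we wish to $z_1(r)$. Draw $S$ independent uniform subsets of $[d]$ of size $\lfloor(t_1+t_2)d\rfloor$, and add $u$ to each. By (A.8), the number $J$ of these sets $B$ with $|B\cap m|=\lfloor t_1d\rfloor$ tends to infinity in probability.

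Given $m$ and which sets these are, their intersections with $m$ are independent and uniform. The vectors $\Pi_m\alpha_B$ are then independent, have norm at most $\kappa$, and have a common mean that is constant on $m$. For their average, $z\to f(t_1,t_2)$, and the last term of (A.6) has conditional expectation at most $\kappa^2/J$. So $R\le Q\{f(t_1,t_2)\}+o_p(1)$. By the equality case of Lemma 2, the expected value of $V$ is at least $\Phi\{f(t_1,t_2)\}-o(1)$. Some realization of the list does at least as well.

The function $f$ has its unique maximum at $(p,0)$, and $I(p,0)=H(p)$. Hence $z_1(r)<z^*$ exactly when $r<H(p)$.

\emph{Proof of (b).} Let $m_1',\dots,m_n'$ be the parts of the training patterns in $[d]$. Given $m$, the overlaps $|m\cap m_i'|$ are independent Binomial$(|m|,p)$ variables, and
\begin{equation}
P(|m\cap m_i'|=td\mid m)=\exp\{-d\mu\kl(t/\mu\,\|\,p)+O(\log d)\}.
\end{equation}
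If $B\subseteq m_i'$, then (A.7) gives $z(\alpha_B)\le f(|m\cap m_i'|/d,0)$. The union bound and compactness argument above now give $R(\mathcal T_n^1,m)\ge Q\{z_2(r)\}-o_p(1)$.

For attainment, choose $t\in(0,p)$ with $p\kl(t/p\,\|\,p)<r$ and $f(t,0)$ close to $z_2(r)$. By (A.10), the number of cases with $u$ observed and $|m\cap m_i'|=\lfloor td\rfloor$ tends to infinity in probability. For these cases, the sets $m\cap m_i'$ are independent and uniform, and $\{u\}\cup(m\cap m_i')\in\mathcal T_n$. Averaging as before gives $R\le Q\{f(t,0)\}+o_p(1)$ for this sublist. Finally, $z_2(r)<z^*$ exactly when $r<p\kl(1\,\|\,p)=p\log(1/p)$.

\emph{The converse.} For every design, use $\beta_M$ if $M$ belongs to the list, and $w=0$ otherwise. This gives $V^*-V(\mathcal A,\mathscr N)\le P(M\notin\mathcal A)$. There are $e^{KH(p)+o(K)}$ sets whose size is within $K^{2/3}$ of $pK$, and $M$ is one of them with probability tending to one. This settles $r>H(p)$. If $r>p\log(1/p)$, then $P(M\notin\mathcal T_n\mid M)\le\exp(-np^{|M|})\to0$ in probability. \qed

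\subsection*{Proof of Corollary 1}

For a normal response, $1-D(\gamma)=E(\theta_0-x^T\gamma)^2/\tau^2$. Take $x=v$ from the preceding proof, now with $d=K$, and $\theta_0=\tau N/\sqrt\kappa$. Then $1-V(\mathcal A,\mathscr H)=ER(\mathcal A,M)/\kappa$ and $1-V^*\to Q(z^*)/\kappa$. By (A.9) with $r=0$, the ratio is at least $Q(p)/Q(z^*)-o(1)$. Here $Q(p)=q(p+\kappa q)$ and $Q(z^*)=\kappa q/(q+\kappa p)$, which gives the lower bound.

For the upper bound, the zero-filled CC model has error $X=x^T(\beta-\Pi_m\beta)$, and the pattern submodel has mean squared error $\Var(X\mid x_m)$. Wielandt's inequality (Horn and Johnson, 2013, Section 7.4) states that if $\Sigma$ has condition number at most $\kappa$ and $\gamma_1^T\gamma_2=0$, then
\[
(\gamma_1^T\Sigma\gamma_2)^2\le\Big(\frac{\kappa-1}{\kappa+1}\Big)^2(\gamma_1^T\Sigma\gamma_1)(\gamma_2^T\Sigma\gamma_2).
\]
Vectors with disjoint supports are orthogonal, so $\Var(X\mid x_m)\ge4\kappa(\kappa+1)^{-2}\Var X$. Averaging over $m$ completes the proof. \qed

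\subsection*{Proof of Theorem 3}

(a) Let $l=\lfloor K/2\rfloor$. With independent standard normal $\xi_i$ and $\eta_i$, take
\[
x_i^\pm=\Lambda\xi_i\pm\eta_i\quad(i\le l),\qquad \zeta=l^{-1/2}\sum_i\eta_i,\qquad \theta_0=\tau\zeta .
\]
If $K$ is odd, add one independent standard normal covariate. A completely observed pair reveals $\eta_i$, so $E\rho_M\ge E\rho_M^2\ge p^2$. Jensen's inequality gives $V^*\ge G(p^2)$.

We have $E(\eta_i\mid x_i^+,x_i^-)=(x_i^+-x_i^-)/2$ and $E(\eta_i\mid x_i^\pm)=\pm x_i^\pm/(1+\Lambda^2)$. By Lemma 1, every entry of every $\beta_A$ is at most $C/\sqrt l$ in absolute value.

Let $M_i^\pm$ indicate that $x_i^\pm$ is observed, and put
\[
\mu_i=\frac{M_i^+-M_i^-}q,\qquad \zeta'=\frac1{\Lambda\sqrt l}\sum_i\mu_i\xi_i .
\]
Given $M$, the standard deviation of $\zeta'$ is at most $1/(q\Lambda)$, and
\[
Y(\gamma):=\Cov(x^T\Pi_M\gamma,\ \zeta-\zeta'\mid M)
=\frac1{\sqrt l}\sum_i\{\gamma_i^+M_i^+(1-\mu_i)-\gamma_i^-M_i^-(1+\mu_i)\}.
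\]
Let $\omega$ be the standard deviation of $x^T\Pi_M\gamma$ given $M$. Its covariance with $\zeta$ is at most $|Y(\gamma)|+\omega/(q\Lambda)$. By (2),
\begin{equation}
D(\Pi_M\gamma)\le\frac{2h}{L_0}|Y(\gamma)|+G\Big(\frac1{q\Lambda}\Big)\le C|Y(\gamma)|+\frac1{q\Lambda}.
\end{equation}
Now $E(M_i^+\mu_i)=p$ and $E(M_i^-\mu_i)=-p$. So for each fixed $A$, the variable $Y(\beta_A)$ is a sum of $l$ independent centred terms, each bounded by $C/l$. Hoeffding's lemma and the sub-Gaussian maximal inequality give
\[
E\max_s|Y(\beta_{A_s})|\le C\sqrt{\log(2S)/l}.
\]
By linearity, $|Y\{\beta(w)\}|\le W\max_s|Y(\beta_{A_s})|$ on $\mathscr B_W$. Together with (A.11), this proves (a).

(b) We use the theorem of Kiefer and Wolfowitz (1960) in the following form (Lattimore and Szepesv\'ari, 2020, Theorem 21.1). For a space of dimension $d_0\ge1$ of real functions on a finite set, there is a probability measure $\pi$ on at most $d_0(d_0+1)/2$ points such that $\max F^2\le d_0\int F^2d\pi$ for every $F$ in the space.

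Apply it to the functions $A\mapsto P(\beta_A)$, where $P$ is a homogeneous polynomial of degree $j$. Then $1\le d_0\le\binom{K+j-1}j\le(6K/j)^j$. Let $\mathcal A$ be the support of $\pi$, so that $S\le d_0^2\le(6K/j)^{2j}$. Taking $P(\gamma)=(t^T\gamma)^j$ gives
\[
\max_{A\subseteq[K]}|t^T\beta_A|\le W_j\max_{A\in\mathcal A}|t^T\beta_A|\quad\text{for all }t\in\mathbb R^K,\qquad W_j=\sqrt{6K/j}.
\]
By the separating hyperplane theorem, each $\beta_m$ equals $\beta(w)$ for some $w$ with $\|w\|_1\le W_j$. With $\lambda=\min(1,W/W_j)$, the vector $\lambda\beta_m$ is thus attainable in $\mathscr B_W$, and $\Pi_m$ leaves it unchanged. Concavity gives $D(\lambda\beta_m)\ge\lambda D(\beta_m)$. Taking expectations proves (b). \qed

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Ando, T. and Li, K.-C. (2014). A model-averaging approach for high-dimensional regression. \emph{Journal of the American Statistical Association} 109, 254--265.
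\item Ando, T. and Li, K.-C. (2017). A weight-relaxed model averaging approach for high-dimensional generalized linear models. \emph{Annals of Statistics} 45, 2654--2679.
\item Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2022). Minimax rate of consistency for linear models with missing values. arXiv:2202.01463.
\item Ayme, A., Boyer, C., Dieuleveut, A. and Scornet, E. (2023). Naive imputation implicitly regularizes high-dimensional linear models. arXiv:2301.13585.
\item Barvinok, A. (2014). Thrifty approximations of convex bodies by polytopes. \emph{International Mathematics Research Notices} 2014, 4341--4356.
\item Breiman, L. (1996). Stacked regressions. \emph{Machine Learning} 24, 49--64.
\item Cover, T. M. and Thomas, J. A. (2006). \emph{Elements of Information Theory}, 2nd ed. Wiley.
\item Cui, B. and Yang, Y. (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.
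\item Fang, F., Lan, W., Tong, J. and Shao, J. (2019). Model averaging for prediction with fragmentary data. \emph{Journal of Business \& Economic Statistics} 37, 517--527.
\item Horn, R. A. and Johnson, C. R. (2013). \emph{Matrix Analysis}, 2nd ed. Cambridge University Press.
\item Horst, P. (1941). \emph{The Prediction of Personal Adjustment}. Social Science Research Council, Bulletin 48.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12, 363--366.
\item Lattimore, T. and Szepesv\'ari, C. (2020). \emph{Bandit Algorithms}. Cambridge University Press.
\item Le Morvan, M., Prost, N., Josse, J., Scornet, E. and Varoquaux, G. (2020). Linear predictor on linearly-generated data with missing values: non consistency and solutions. arXiv:2002.00658.
\item Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. \emph{Annals of Statistics} 17, 1009--1052.
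\item Loh, P.-L. and Wainwright, M. J. (2012). High-dimensional regression with noisy and missing data: provable guarantees with nonconvexity. \emph{Annals of Statistics} 40, 1637--1664.
\item Mercaldo, S. F. and Blume, J. D. (2020). Missing data and prediction: the pattern submodel. \emph{Biostatistics} 21, 236--252.
\item Saar-Tsechansky, M. and Provost, F. (2007). Handling missing values when applying classification models. \emph{Journal of Machine Learning Research} 8, 1623--1657.
\item Stempfle, L., Panahi, A. and Johansson, F. D. (2023). Sharing pattern submodels for prediction with missing values. arXiv:2206.11161.
\item White, H. (1982). Maximum likelihood estimation of misspecified models. \emph{Econometrica} 50, 1--25.
\item Yuan, C., Wu, Y. and Fang, F. (2022). Model averaging for generalized linear models in fragmentary data prediction. arXiv:2202.01947.
\item Zhang, X. (2013). Model averaging with covariates that are missing completely at random. \emph{Economics Letters} 121, 360--363.
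\item Zheng, M. and Liu, Q. (2017). Model averaging for generalized linear model with covariates that are missing completely at random. arXiv:1710.09170.
\end{list}

\end{document}
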